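# Remembering enough to resist poisoning: The memory complexity of learning halfspaces with malicious noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear classifiers are usually trained online, by rules that keep a few numbers per coordinate. The known algorithms that learn halfspaces at a dimension-free rate of malicious noise instead store a large sample and remove outliers from it. We determine how much memory is needed. Learning an origin-centered halfspace over $\mathcal N(0,I_d)$ to error $\varepsilon$, from polynomially many examples with malicious noise rate $\eta$, takes $\tilde\Theta\big(d+(\eta/\varepsilon)^4d^2\big)$ bits. In particular, any constant noise rate forces nearly quadratic memory, and nearly linear memory tolerates rate $\tilde\Theta(\varepsilon d^{-1/4})$ and no more. The lower bound covers all randomized learners. Its adversary sees only the target and the current memory state, and cannot choose which examples it corrupts. Against i.i.d. contamination, nearly linear memory is known to suffice at a small constant rate, so adaptivity has a quadratic cost in memory.

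## 1 INTRODUCTION

A model that is updated continually on data from untrusted sources can be attacked by someone who watches it learn. The classical formalization is *malicious noise* (Valiant, 1985; Kearns and Li, 1993). With probability $\eta$, each example is supplied by an adversary who knows the target and the learner's internal state.

For halfspaces under the Gaussian distribution, or equivalently the uniform distribution on the sphere, the tolerable rate is well understood when memory is free. Averaging the signed examples reaches error $\varepsilon$ at rate $\varepsilon/\sqrt d$. A sequence of outlier-removal methods raised this to about $\varepsilon/d^{1/4}$ (Kalai et al., 2005), then to $\varepsilon^2/\log(d/\varepsilon)$ (Klivans et al., 2009), and finally to the optimal $\Omega(\varepsilon)$ (Awasthi et al., 2017). Averaging needs $\tilde O(d)$ bits, whereas all of these improvements store the sample. This leaves a basic question open: can a learner with small memory tolerate a dimension-free rate of malicious noise, and if not, what rate can it tolerate?

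We answer this question up to logarithmic factors. We make three contributions.

1. We reduce the construction of an attack to a simulation task: generate a stream that looks sufficiently clean conditionally on the target and the learner's *current* state (Section 2).
2. We carry out this simulation from one random matrix that does not determine the target. It follows that $\tilde\Omega((\eta/\varepsilon)^4d^2)$ bits are necessary (Section 3). To our knowledge, no superlinear bound was known for this problem.
3. We give a deterministic polynomial-time learner that matches the bound (Section 4).

### 1.1 Related Work

**Robust learning of halfspaces.** Shen (2021a) obtains near-optimal tolerance to malicious noise from a sample of size nearly linear in $d$, which still occupies order $d^2$ bits. When only labels are corrupted, a Perceptron-like online algorithm has optimal tolerance (Shen, 2021b). Our lower bound rules out an analogue for malicious noise.

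**Robust estimation in streams.** Diakonikolas et al. (2022) asked whether robust estimation is possible in nearly optimal space, and proved that it is for i.i.d. contamination. Applied to the vectors $yx$, their mean estimator learns Gaussian halfspaces at rate $\Omega(\varepsilon^2)$ with $\tilde O(d)$ bits. Blanc and Valiant (2025) show that subsampling neutralizes adaptive adversaries who see the sample but not the learner's coins. By our result, no reduction of this kind preserves memory once the state is visible.

**Memory lower bounds.** Quadratic bounds are known for parity learning (Raz, 2016), for sample-efficient high-accuracy regression (Sharan et al., 2019), and for fitting a given stream with a linear predictor (Dagan et al., 2019). Pensia et al. (2026) prove bounds of the form $d^2/T^{2/k}$ for $T$ i.i.d. samples from certain distributions that match $2k-1$ Gaussian moments, with applications to robust statistics. No i.i.d. instance can give our bound, because of the algorithm of Diakonikolas et al. Ajtai et al. (2022) study adversaries who see the state but also control the entire stream.

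| Learner | Tolerated rate | Memory | Adversary may see the state |
|---|---|---|---|
| Averaging | $\Omega(\varepsilon/\sqrt d)$ | $\tilde O(d)$ | yes |
| Kalai et al. (2005) | $\tilde\Omega(\varepsilon/d^{1/4})$ | stores the sample | yes |
| Awasthi et al. (2017) | $\Omega(\varepsilon)$ | stores the sample | yes |
| Diakonikolas et al. (2022) | $\Omega(\varepsilon^2)$ | $\tilde O(d)$ | no |
| This paper, upper and lower bound | $\tilde\Theta\big(\varepsilon(m/d^2)^{1/4}\big)$ | $m$, from $\tilde O(d)$ to $d^2$ | yes |

*Table 1: Noise tolerance and memory for learning halfspaces to error $\varepsilon$.*

## 2 PROBLEM SETUP

The target $f$ is an origin-centered halfspace in $\mathbb R^d$. Let $D_f$ be the law of $(x,f(x))$ for $x\sim\mathcal N(0,I_d)$. The error of a hypothesis $\hat f$ is $\Pr_x[\hat f(x)\ne f(x)]$. Further notation is collected in Appendix A.

**Memory-bounded learner.** An $(m,T)$-learner has states $s_0,\dots,s_T\in\{0,1\}^m$. It obtains $s_t$ from $t$, $s_{t-1}$, the $t$-th example and fresh random coins, by an arbitrary measurable rule. It outputs an arbitrary hypothesis computed from $s_T$ and fresh coins. Running time and temporary workspace are unrestricted.

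**Example.** The Perceptron, and stochastic gradient descent on a linear model with any loss, clipping rule or momentum, have $m=\tilde O(d)$ when run at polylogarithmic precision.

**Malicious noise.** Independently at each step, the example is a fresh draw from $D_f$ with probability $1-\eta$, and is chosen by the adversary otherwise. Our lower bound uses only adversaries of the form $A_t(\cdot\mid s_{t-1},f)$. Our upper bound allows the adversary to see the entire past.

### 2.1 Adversarial Objective

The adversary wants the final error to exceed $\varepsilon$. As in Bose et al. (2025), it faces a Markov decision process on the learner's states, and its policies can be described by the joint laws of state and example that they induce. In that description, the noise model is one linear inequality. The conditional law $Q_t$ of the example given $(s_{t-1},f)$ must satisfy $Q_t\ge(1-\eta)D_f$.

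### 2.2 Technical Approach: From Simulation to Attack

This inequality conditions on the current state and on nothing else in the past. We may therefore establish it for a stream whose examples are strongly dependent. For a signed measure $\nu$, let $\|\nu_+\|$ be the mass of its positive part.

**Theorem 1.** *Let $f$ be a random target, and run a learner on any sequence of examples jointly distributed with $f$, where each example may depend on earlier states. Let $Q_t$ be the conditional law of the $t$-th example given $(s_{t-1},f)$, and put*
$$e_t=\mathbb E\,\big\|\big((1-\eta)D_f-Q_t\big)_+\big\|.$$
*Then some malicious adversary of rate $\eta$ reproduces the law of $(f,s_T)$ to within total variation distance $\sum_te_t$.*

*Proof.* This is an approximate form of the classical fact that state-action marginals are realized by a Markov policy (Derman and Strauch, 1966). See Appendix B. ∎

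## 3 MEMORY LOWER BOUND

**Theorem 2.** *Let $d$ exceed an absolute constant, let $0<\eta\le\varepsilon\le1/8$, and put $L=40\ln(dT)$. Suppose that*
$$\max\{m,d\}\le\Big(\frac\eta\varepsilon\Big)^4\frac{d^2}{L^{20}}.$$
*Then for every $(m,T)$-learner there are a target and a malicious adversary of rate $\eta$ under which the error exceeds $\varepsilon$ with probability at least $9/10$.*

*Proof.* The complete argument is in Appendix C. It has four steps.

(i) A simulator holds a Gaussian matrix $Z$. The target is essentially determined by $Z^\top a$, where $a$ is a random vector that the simulator never sees. No learner fed by the simulator can therefore find the target.

(ii) The vector $a$ has mean zero, but almost all of its entries equal one known positive number. The simulator can thus create points with a prescribed inner product with $Z^\top a$. It errs only on a small fraction of points, which play the role of the noise.

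(iii) The learner accumulates $m$ bits about $Z$. At each step, the simulator corrects $Z$ to a matrix that is exactly Gaussian given the state. The correction is independent of $a$, so it barely moves $Z^\top a$.

(iv) Sampling theorems on the sphere show that the resulting examples dominate $(1-\eta)D_f$ up to negligible mass. Theorem 1 then applies. ∎

Reusing randomness against a space-bounded observer goes back to Nisan and Zuckerman (1996), and Kaplan et al. (2021) use a related compression argument in adaptive streaming. Our correction is the drift of Föllmer (1985). Before applying it, we condition on a few rows, in the spirit of density restoration (Göös et al., 2017).

**Remark 3.1.** For constant $\eta$ and $\varepsilon$, a learner with $d^{2-c}$ bits needs $\exp(\Omega(d^{c/20}))$ examples, for any $c\in(0,1]$. Every learner in the example of Section 2, run for polynomially many steps, fails at some rate $\tilde O(\varepsilon d^{-1/4})$.

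## 4 MATCHING ALGORITHM

If $f$ has unit normal $w$, then a clean example satisfies $\mathbb E[yx]=\sqrt{2/\pi}\,w$. We estimate this vector one block of coordinates at a time. Within a block we use an online version of the matrix exponential scores of Dong et al. (2019).

Let $C_0$ and then $C_1$ be large constants. Put $\gamma=\ln(1/\eta)$, $H=C_0(d+\gamma)$ and $\zeta=\eta/(4H^2)$, and let $T_0$ be a sufficiently large polynomial in $d/\eta$.

> **Algorithm 1: Blockwise online filtering**
>
> 1. Split the coordinates evenly into $q=\min\{d,\lfloor\varepsilon^2/(C_1\eta^2\gamma)\rfloor\}$ blocks.
> 2. For each block in turn, set $A=0$ and process $T_0$ new examples $(x,y)$:
>    - Let $z$ be the restriction of $yx$ to the block, and let $W=e^{\zeta A}/\operatorname{Tr}e^{\zeta A}$.
>    - Accept $z$ if $|z|^2\le H$ and $z^\top Wz\le C_0\gamma$.
>    - If $z$ is accepted, add $zz^\top$ to $A$ and add $z/T_0$ to this block of $\hat w$, which starts at zero.
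> 3. Output $\operatorname{sign}\langle\hat w,\cdot\rangle$.

**Theorem 3.** *Let $0<\eta\le\varepsilon\le1/8$ and $\varepsilon^2\ge C_1\eta^2\gamma$. Against every malicious adversary of rate $\eta$, Algorithm 1 has error at most $\varepsilon$ with probability at least $0.99$. It uses $\operatorname{poly}(d/\eta)$ examples and time, and*
$$O\Big(\big(d+(\eta/\varepsilon)^4\gamma^2d^2\big)\log(d/\eta)\Big)\ \text{bits}.$$

*Proof.* Each block is estimated to within $O(\eta\sqrt\gamma)$, and the squared errors add. See Appendix D. ∎

**Remark 4.1.** There are $2^{\Omega(d)}$ halfspaces with pairwise disagreement above $1/4$. The success probabilities of an $m$-bit learner on these targets sum to at most $2^m$, so $\Omega(d)$ bits are always necessary. In the range of Theorem 3, for a sufficiently large polynomial number of examples, the memory complexity is therefore $\tilde\Theta(d+(\eta/\varepsilon)^4d^2)$. Here $\tilde\Theta$ hides powers of $\log(d/\eta)$.

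## 5 CONCLUSION AND FUTURE WORK

For Gaussian halfspaces, tolerance to malicious noise grows as the fourth root of the learner's memory, until the memory is quadratic in the dimension. We have not optimized the logarithmic factors, and we do not know whether $o(d^2)$ bits force $2^{\Omega(d)}$ examples at a constant noise rate. Our adversary is computationally unbounded, as the model allows. Whether an efficient adversary can impose the same cost remains open.

## A Notation and Quoted Results

The letters $C,c$ denote positive absolute constants, and $|\cdot|$ is the Euclidean or Frobenius norm. We write $\varphi$ for the standard normal density, $\sigma$ for the uniform probability measure on a sphere, and $\sigma_H$ for that on the unit sphere of a subspace $H$.

We use textbook facts freely: Gaussian concentration, singular values of Gaussian matrices, the cap bound $\sigma(|\theta_1|>x)\le2e^{-nx^2/2}$ on $S^{n-1}$, and the theorems of Doob, Girsanov and Bernstein. We also use the following results.

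**(F1)** (Klartag and Regev, 2011, Theorem 5.1.) Let $A\subseteq S^{n-1}$, let $H$ be a uniformly random hyperplane through the origin, and let $0<x<1$. Then
$$\Pr\big[|\sigma_H(A)/\sigma(A)-1|\ge x\big]\le C\exp\big(-cnx/\ln(2/\sigma(A))\big).$$

**(F2)** (Barthe et al., 2011, Proposition 9.) Let $y_i$ be unit vectors with $\sum_iy_iy_i^\top\preceq\kappa I$, and let $O$ be uniform on $SO(n)$. For functions $g_i\ge0$,
$$\mathbb E\prod_ig_i(Oy_i)^{1/(2\kappa)}\le\prod_i\Big(\int g_i\,d\sigma\Big)^{1/(2\kappa)}.$$

**(F3)** (Beckner, 1992.) If $g=\sum_lg_l$ is the expansion of $g$ in spherical harmonics and $0\le x\le1$, then $\sum_lx^l\|g_l\|_2^2\le\|g\|_{1+x}^2$.

**(F4)** (Föllmer, 1985; Lehec, 2013.) Let $X$ have the law of Brownian motion on $[0,1]$ reweighted by a bounded function of $X_{r_*}$. For $r<r_*$, put $u_r=\mathbb E[X_{r_*}-X_r\mid X_r]/(r_*-r)$. Then $u$ is a martingale, $\int_0^{r_*}|u|^2<\infty$ almost surely, and $X_r-\int_0^{\min(r,r_*)}u$ is a Brownian motion in the filtration of $X$.

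**(F5)** (Pinelis, 1994.) Let $\xi_b$ be independent mean-zero vectors in a Hilbert space, with $|\xi_b|\le B$ and $\sum_b\mathbb E|\xi_b|^2\le V$. For $L\ge1$, we have $|\sum_b\xi_b|^2\le C(LV+L^2B^2)$ with probability at least $1-2e^{-L}$.

**(F6)** (Matrix multiplicative weights; see Arora et al., 2012.) Let $M_1,\dots,M_T$ be symmetric matrices of size at most $d$ with $\|M_t\|_{\rm op}\le B\le1/\zeta$. Let $W_t\propto\exp(\zeta\sum_{t'<t}M_{t'})$ have trace one. Then
$$\lambda_{\max}\Big(\sum_tM_t\Big)\le\sum_t\langle W_t,M_t\rangle+\zeta B^2T+\frac{\ln d}\zeta.$$

## B Proof of Theorem 1

Fix $t,s,f$, and let $Q_t-(1-\eta)D_f=P_+-P_-$ be the Jordan decomposition. If $P_-$ has mass $e$, then $P_+$ has mass $\eta+e$. Let the adversary play $A_t=P_+/(\eta+e)$. Then
$$(1-\eta)D_f+\eta A_t-Q_t=P_--\frac e{\eta+e}P_+,$$
so the two laws of the example are at total variation distance $e$.

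In both processes, the law of $(f,s_t)$ is the image of the law of $(f,s_{t-1})$ under a Markov kernel. Averaged over the simulated law of $(f,s_{t-1})$, the two kernels differ by at most $e_t$. Kernels contract total variation, so induction on $t$ finishes the proof. ∎

## C Memory Lower Bound

### C.1 The hard instance

We may assume $m\ge d$. Put $n=d-1$ and $\beta=8\varepsilon$, and let $N$ be the power of two in $[L^2\varepsilon/\eta,\,2L^2\varepsilon/\eta)$. Define
$$K=N\Big\lfloor\frac n{N^2L^3}\Big\rfloor,\qquad\alpha=\frac1{\sqrt{K(N-1)}},\qquad J=\log_2N-4,\qquad r_*=1-\frac1n.$$
The hypothesis of Theorem 2 gives $N^4m\le16d^2/L^{12}$. Hence, for large $d$,
$$K^2\ge L^5N^2m,\quad L^8N^3\le K\le\frac n{L^3},\quad m\ge n\ge L^{11}N^4,\quad\frac{L^3}n\le\alpha^2\le\frac2{NK}.\tag{1}$$
Note also that $d\le e^{L/40}$.

Split $[K]$ into blocks of size $N$. Let $a\in\mathbb R^K$ have all entries equal to $\alpha$, except for one entry in each block, which equals $-(N-1)\alpha$. The exceptional entries are chosen uniformly and independently. Then $|a|=1$, $\mathbb Ea=0$, and $\mathbb Eaa^\top\preceq N\alpha^2I\preceq(2/K)I$.

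Independently, let $Z$ and $\Gamma$ be $K\times n$ matrices with i.i.d. centered Gaussian entries of variance $r_*$ and $1/n$ respectively. Put
$$w=(Z+\Gamma)^\top a\sim\mathcal N(0,I_n),\qquad f_w(x_0,x')=\operatorname{sign}\big(x_0+\beta\langle w,x'\rangle/\sqrt n\big).$$

The simulator generates each example from $Z$, the current state $s$, and fresh coins. Thus $(s,Z)$ is always independent of $(a,\Gamma)$. Its rule at step $t$ may depend on the joint law of $(s_{t-1},Z)$, which is determined by the earlier steps. Sections C.2–C.4 describe a single step.

### C.2 Making the matrix Gaussian again

The simulator draws a fresh Brownian bridge $(X_r)_{r\le r_*}$ from $0$ to $Z$. For the analysis, continue it by a bridge to $X_1=Z+\Gamma$. Then $X$ is a standard matrix Brownian motion, and $s$ depends on $X$ only through $Z$. Let $J_0=\lceil2\log_2n\rceil\le L$, and let $r_j=r_*(1-4^{-j})$ for $0\le j\le J_0$.

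For a set of rows $R=R(s,Z)$, let $\mathcal F_r$ be generated by $s$, $R$, $a$, the entire paths of the rows in $R$, and $X$ up to time $r$. Let $\xi_j$ be the matrix $(Z-X_{r_j})/\sqrt{r_*-r_j}$ with the rows in $R$ deleted.

**Lemma C.1.** *There is a choice of $R(s,Z)$ with $|R|\le N$ such that, with probability $1-O(e^{-L})$, the following holds for all $j\in[J_0]$. The conditional density of $\xi_j$ given $\mathcal F_{r_j}$, taken relative to the standard Gaussian and evaluated at $\xi_j$, is at most $e^{2m}$. The corresponding density of each single row of $\xi_j$ is at most $e^{CLm/N}$.*

*Proof.* For a fixed set $U\subseteq[K]$, define
$$h_{U,j}=-\ln\Pr(s\mid Z_U,X_{r_j}),\qquad V_{U,j}=\mathbb E\big[\sqrt{h_{U,j}}\mid s,Z\big],$$
where the probability is evaluated at the realized state. Put $\ell=2NL$, so that $\sqrt\ell\le\sqrt m/N$ by (1). We claim that each of the inequalities
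$$h_{U,j}\le m+\ell,\qquad h_{U\cup\{i\},j}\le h_{U,j}+\ell,\qquad\big|\sqrt{h_{U,j}}-V_{U,j}\big|\le\sqrt\ell\tag{2}$$
fails with probability at most $2e^{-\ell}$.

The first two follow from Markov's inequality, because $\mathbb Ee^{h_{U,j}}\le2^m$ and $\mathbb Ee^{h_{U\cup\{i\},j}-h_{U,j}}\le1$.

For the third, view $h=h_{U,j}$ as a function of $X_{r_j}$. Then $e^{-h}$ is the convolution of a $[0,1]$-valued function with a Gaussian of variance $r_*-r_j$. So $-\sqrt{r_*-r_j}\,\nabla h$ is the mean of a probability measure whose density relative to the standard Gaussian is at most $e^h$. Such a mean has norm at most $\sqrt{2h}$. It follows that $\sqrt h$ is $(2(r_*-r_j))^{-1/2}$-Lipschitz. Given $(s,Z)$, the entries of $X_{r_j}$ are independent Gaussians of variance at most $r_*-r_j$, and Gaussian concentration proves the claim.

There are at most $d^{N+2}$ triples $(U,i,j)$ with $|U|\le N$. So (2) holds for all of them with probability $1-O(e^{-L})$.

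Let $R$ minimize $\sum_jV_{U,j}+3J_0\sqrt m\,|U|/N$ over $|U|\le N$. Assume (2). Since $V_{\emptyset,j}\le2\sqrt m$, comparison with $U=\emptyset$ gives $|R|\le2N/3$. We may therefore compare with $R\cup\{i\}$, which gives
$$\sum_j\big(V_{R,j}-V_{R\cup\{i\},j}\big)\le3J_0\sqrt m/N.$$
By (2), each summand is at least $-3\sqrt\ell$. Hence $\sqrt{h_{R,j}}-\sqrt{h_{R\cup\{i\},j}}\le8J_0\sqrt m/N$ for every $j$, and so
$$h_{R,j}-h_{R\cup\{i\},j}\le CLm/N.\tag{3}$$

It remains to account for conditioning on $R$ itself. Let $h'_{U,j}=-\ln\Pr(s,R\mid Z_U,X_{r_j})\ge h_{U,j}$. For each fixed $U$,
$$\Pr[R=U,\ h'_{U,j}>h_{U,j}+\ell]\le e^{-\ell}.$$
Thus $h'_{R,j}\le h_{R,j}+\ell$ for all $j$, with probability $1-O(e^{-L})$. By Bayes' rule, the density of $\xi_j$ is at most $\exp(h'_{R,j})$, and that of its row $i$ equals $\exp(h'_{R,j}-h'_{R\cup\{i\},j})$. Now apply (2) and (3). ∎

Fix this $R$. Let $\bar a$ be $a$ with the entries in $R$ deleted, and let $w_R=\sum_{i\in R}a_i(X_1)_i$. Deterministically,
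$$1-|\bar a|^2\le N^3\alpha^2\le2N^2/K.\tag{4}$$

Fix a level $k\in[J]$, and put
$$\lambda=2^{-k-1},\qquad\delta=\delta_k=2^k/N=\frac1{2N\lambda}.$$
Then $2/N\le\delta\le1/16$.

**Lemma C.2.** *From $(s,Z)$ and its own coins, the simulator can compute a $(K-|R|)\times n$ standard Gaussian matrix $G$, independent of $\mathcal F_0$, with the following property. Put $v=G^\top\bar a$. Define the ideal law of $(\mathcal F_0,G,w)$ by replacing $w$ with*
$$w_R+\sqrt{1-\lambda^2}\,v+\lambda|\bar a|\,g,$$
*where $g\sim\mathcal N(0,I_n)$ is independent of $(\mathcal F_0,G)$. Then every event of ideal probability at most $Cn^2e^{-c\delta^2K}$ has true probability $O(e^{-L/3})$.*

*Proof.* Given $\mathcal F_0$, the rows outside $R$ follow Brownian motion reweighted by the bounded function $\Pr(s,R\mid Z)$. Let $u$ be the drift and $B$ the Brownian motion supplied by (F4). Extend $u$ by zero on the rows in $R$. The drift $u_r$ is a function of $(s,R,Z_R,X_r)$, so the simulator can compute
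$$G=B_{1-\lambda^2}/\sqrt{1-\lambda^2}.$$
Here $1-\lambda^2<r_{J_0}$, because $\lambda\ge8/N$.

*Size of the drift.* For $r\le r_j$, the martingale property gives $u_r=\mathbb E[\xi_j\mid\mathcal F_r]/\sqrt{r_*-r_j}$.

A subprobability measure with Gaussian density at most $e^D$ has first moment of norm at most $\sqrt{2D}+1$. To see this, truncate any one-dimensional projection at $\sqrt{2D}$.

Split $\xi_j$ into two parts, according to whether its realized density obeys the bound $e^D$ of Lemma C.1. The first part contributes at most $\sqrt{2D}+1$ to $\mathbb E[\xi_j\mid\mathcal F_r]$, at $r=r_j$ and hence at all earlier times. The second part has $L^1$ norm $O(de^{-L/2})$, by Cauchy–Schwarz. By Doob's inequality, it contributes at most $1$ at all times, except with probability $O(de^{-L/2})$. The same argument applies to each row.

Since $r_j-r_{j-1}=3(r_*-r_j)$, a union bound shows that with probability $1-O(e^{-L/3})$,
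$$\int_0^{r_{J_0}}|u_r|^2dr\le CLm,\qquad\max_i\int_0^{r_{J_0}}|u_{r,i}|^2dr\le\frac{CL^2m}N.$$

*Effect on the target.* The vector $a$ is independent of $u$. Regard the rows $u_i$ as elements of $L^2([0,r_{J_0}];\mathbb R^n)$. A block with exceptional index $I$ contributes $-N\alpha(u_I-\text{block average})$ to $u^\top a$. These contributions are independent and centered. Their squared norms are at most $CL^2m/K$, and their variances sum to at most $CLm/K$. By (F5), except with further probability $2e^{-L}$,
$$\int_0^{r_{J_0}}|u_r^\top a|^2dr\le CL^4m/K.$$
Let $\Delta=\int_{r_{J_0}}^{r_*}u_r^\top a\,dr$. The increments of $X$ and $B$ over this last interval are Gaussian matrices with entry variance at most $n^{-4}$. So $|\Delta|\le4/n$, except with probability $O(e^{-L})$.

*Change of measure.* For $r\in[1-\lambda^2,1]$, define the adapted process
$$b_r=\lambda^{-2}\int_0^{1-\lambda^2}u_{r'}^\top a\,dr'+\mathbf 1\{r\le r_{J_0}\}\,u_r^\top a+\mathbf 1\{r>r_*\}\,n\Delta.$$
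Then
$$w=w_R+\sqrt{1-\lambda^2}\,v+(B_1-B_{1-\lambda^2})^\top\bar a+\int_{1-\lambda^2}^1b_r\,dr.$$
Let $\tilde b=b/|\bar a|$. With probability $1-O(e^{-L/3})$, we have $\int|\tilde b|^2<E:=CL^4m/(K\lambda^2)$. Stop $\tilde b$ if this integral reaches $E$.

The process $W=B^\top\bar a/|\bar a|$ is a standard Brownian motion. By Girsanov's theorem, reweighting by $\Lambda=\exp(-\int\tilde b\,dW-\frac12\int|\tilde b|^2)$ gives the stopped version of $(\mathcal F_0,G,w)$ the ideal law. Markov's inequality for the exponential martingale of $+\tilde b$ shows that $\Lambda\ge e^{-L-E}$, except with probability $e^{-L}$. Therefore every event $\mathcal E$ satisfies
$$\Pr(\mathcal E)\le O(e^{-L/3})+e^{L+E}\,{\Pr}_{\rm ideal}(\mathcal E).$$
By (1), $E\le C\delta^2K/L$ and $\delta^2K\ge L^8$. The lemma follows. ∎

### C.3 Generating points at a prescribed height

For $z\in\mathbb R$, let $\nu_{G,z}$ be the law of the following point. Choose $i\notin R$ uniformly, and then choose $\theta$ uniformly from the fiber
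$$\{\theta\in S^{n-1}:G\theta=(z/\alpha)e_i\}.$$
If the fiber is empty, use a fixed point instead. This rule does not involve $a$. Yet whenever $a_i=\alpha$, it gives $\langle v,\theta\rangle=z$.

Let $\sigma_{v,z}$ be the uniform law on the slice $\{\theta\in S^{n-1}:\langle v,\theta\rangle=z\}$. In the next two lemmas, $S=S_{s,w}\subseteq S^{n-1}$ is any jointly measurable family of sets.

**Lemma C.3.** *For each $|z|\le2\sqrt L$, with probability $1-O(e^{-L/3})$,*
$$\nu_{G,z}(S)\ge(1-3\delta)\,\sigma_{v,z}(S)-e^{-L}.$$

*Proof.* By Lemma C.2, it suffices to bound the ideal failure probability by $Cn^2e^{-c\delta^2K}$. Except with probability $2e^{-cn}$, all singular values of $G$ lie in $[\sqrt n/2,2\sqrt n]$.

Condition on $\mathcal F_0$, $v$ and $w$. This fixes $S$, and under the ideal law it leaves $G$ invariant under rotations that fix $v$. So we may write $G=G_0O^\top$, where $G_0$ is fixed and has the above singular values, and $O$ is uniform on $SO(v^\perp)$. Put $p=\sigma_{v,z}(S)$. We may assume $p\ge e^{-L}$.

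*Geometry.* Let $I=\{i\notin R:a_i=\alpha\}$. This set contains at least a $1-2/N\ge1-\delta$ fraction of the rows of $G$.

For $i\in I$, consider $G_0^+e_i$, where $G_0^+$ is the pseudoinverse. Its norm lies in $[1/(2\sqrt n),2/\sqrt n]$. Its component along $v$ has length $\alpha/|v|\le1/(4\sqrt n)$. Let $y_i$ be the unit vector in the direction of its component in $v^\perp$. Since $\|G_0^+\|_{\rm op}^2\le4/n$,
$$\sum_{i\in I}y_iy_i^\top\preceq64\,\mathrm{Id}.\tag{5}$$
Identify the slice with the unit sphere of $v^\perp$ by translation and scaling. The $i$-th fiber becomes
$$\Big\{\rho_iOy_i+\sqrt{1-\rho_i^2}\,h:\ h\in O\ker G_0,\ |h|=1\Big\},$$
where $|\rho_i|\le|(z/\alpha)G_0^+e_i|\le4/L$ by (1). Let $F_i(y)$ be the average of $\mathbf 1_S(\rho_iy+\sqrt{1-\rho_i^2}\,h)$ over all unit vectors $h$ orthogonal to $v$ and $y$. Then $\int F_i\,d\sigma=p$.

*Each fiber samples $F_i$.* Given $Oy_i$, the space $O\ker G_0$ is a uniformly random subspace of $\{v,Oy_i\}^\perp$ of codimension less than $K$. We claim that such a subspace gives measure at least $(1-\delta)p_0$ to a set of measure $p_0\ge e^{-L}$, except with probability $Cne^{-c\delta^2n/L^2}$.

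Following Klartag and Regev, remove one dimension at a time. The successive measures $p_l$ of the set form a martingale. Stop it when $|p_l-p_0|>\delta p_0$. Before then, (F1) shows that $Y_l=p_{l+1}/p_l-1$ has conditional tails $Ce^{-cnx/L}$ for $x<1$, and also $|Y_l|\le2e^L$.

Replace $Y_l$ by zero when $|Y_l|>1/2$. This changes it with probability at most $Ce^{-cn/L}$, and changes its mean by at most $Ce^{L-cn/L}\le\delta/(4n)$. The truncated increments have subexponential norm $O(L/n)$, so Bernstein's inequality for martingales proves the claim.

By a union bound, every fiber with $i\in I$ gives $S$ measure at least $(1-\delta)F_i(Oy_i)-e^{-L}$, except with probability $Cn^2e^{-c\delta^2K}$.

*The second moment of $F_i$.* By the Funk–Hecke formula and Laplace's integral representation, the map $\mathbf 1_S\mapsto F_i$ multiplies harmonics of degree $l$ by
$$\mathbb E\Big(\rho_i+\sqrt{-1}\,\sqrt{1-\rho_i^2}\;U\Big)^l,$$
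where $U$ is one coordinate of a uniform point on $S^{n-3}$. The modulus of this multiplier is at most
$$(2/L)^{l/2}+\Pr[U^2>1/L]\le(2/L)^{l/2}+e^{-L}.$$
By (F3) and $p\ge e^{-L}$,
$$\int F_i^2\,d\sigma\le2p^{2/(1+2/L)}+2e^{-2L}p\le Cp^2.$$

*Averaging over $i$.* Apply (F2) and (5) with $g_i=e^{-128xF_i}$, for $x>0$. This gives
$$\mathbb E\exp\Big(-x\sum_{i\in I}F_i(Oy_i)\Big)\le\exp\big(|I|(-xp+Cx^2p^2)\big).$$
Taking $x=c\delta/p$ shows that $\sum_{i\in I}F_i(Oy_i)\ge(1-\delta)|I|p$, except with probability $e^{-c\delta^2K}$. The three factors $1-\delta$ combine to give the lemma. ∎

We next pass from heights along $v$ to heights along $w$. Let $\pi_{k,\mu}$ be the density of $\mathcal N(\mu,4^{-k})$ relative to $\mathcal N(0,1)$. Define a measure on $S^{n-1}$ by
$$\Pi^w_{k,\mu}(d\theta)=\pi_{k,\mu}(\langle w,\theta\rangle)\,\sigma(d\theta).$$
Fix $|\mu|\le\sqrt L/2$. Let $q$ be the density of
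$$\mathcal N\Big(\frac\mu{\sqrt{1-\lambda^2}},\ \frac{3\lambda^2}{1-\lambda^2}\Big),$$
and put $\psi=q/\varphi$. The squared mean of $q$ is at most $4L/15$, and its variance lies in $[\lambda^2,1/5]$. So $\ln\psi$ is a concave quadratic, and direct computation gives
$$\sup\psi\le Ne^{L/6}\le e^{L/5},\qquad\psi(z)\le e^{-L}\ \text{ for }|z|>2\sqrt L.\tag{6}$$
Since $3\lambda^2+\lambda^2=4^{-k}$, the symmetry of the standard bivariate normal law gives
$$\mathbb E_{g\sim\mathcal N(0,1)}\,\psi\big(\sqrt{1-\lambda^2}\,x+\lambda g\big)=\pi_{k,\mu}(x).\tag{7}$$
Finally, define $\Psi(y)=\int_S\psi(\langle y,\theta\rangle)\,\sigma(d\theta)$ for $y\in\mathbb R^n$.

**Lemma C.4.** *With probability $1-O(e^{-L/3})$,*
$$\Psi(v)+e^{-L}\ge(1-2\delta)\,\Pi^w_{k,\mu}(S).$$

*Proof.* Because $\psi$ is a Gaussian bump,
$$|\psi'|\le\lambda^{-1}\psi\sqrt{2\ln(\sup\psi/\psi)}\le C\lambda^{-1}\sqrt L\,(\psi+e^{-L}).$$
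For a unit vector $e$, we have $|\langle e,\theta\rangle|\le\sqrt{6L/n}$ outside a set of measure $2e^{-3L}$. Differentiating under the integral and using (6), we find that
$$\Phi:=\ln(\Psi+e^{-L})\quad\text{is }\ \frac{CL}{\lambda\sqrt n}\text{-Lipschitz}.$$
Put
$$\tilde g=\frac{v-\sqrt{1-\lambda^2}\,(w-w_R)}{\lambda|\bar a|},\qquad v_*=\sqrt{1-\lambda^2}\,w+\lambda\tilde g.$$
Under the ideal law, $\tilde g$ is standard Gaussian and independent of $(\mathcal F_0,w)$. By (7), $\mathbb E_{\tilde g}\,e^{\Phi(v_*)}\ge\Pi^w_{k,\mu}(S)$.

As a function of $\tilde g$, the quantity $\Phi(v_*)$ is $CL/\sqrt n$-Lipschitz. Its mean is therefore at least $\ln\Pi^w_{k,\mu}(S)-CL^2/n$. By Gaussian concentration,
$$\Phi(v_*)\ge\ln\Pi^w_{k,\mu}(S)-\delta\quad\text{and}\quad|\tilde g|\le2\sqrt n,$$
except with ideal probability $2e^{-c\delta^2n/L^2}$. Lemma C.2 transfers both statements to the true law.

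The set $R$ is independent of $a$, so its number of exceptional indices is a sum of independent Bernoulli variables of total mean at most $1$. With probability $1-O(e^{-L})$, this number is at most $L$ and $\|X_1\|_{\rm op}\le3\sqrt n$. In that case $1-|\bar a|^2\le4LN/K$, and
$$|v-v_*|\le|w_R|+(1-|\bar a|)\,|\tilde g|\le C\sqrt{nLN/K}.$$
By (1), $|\Phi(v)-\Phi(v_*)|\le CL^{3/2}\lambda^{-1}\sqrt{N/K}\le\delta$. ∎

**Lemma C.5.** *Let the simulator draw $z\sim q$ and then $\theta\sim\nu_{G,z}$. Let $Q_{k,\mu}$ be the conditional law of $\theta$ given $(s,w)$. Then*
$$\mathbb E\,\big\|\big((1-6\delta_k)\Pi^w_{k,\mu}-Q_{k,\mu}\big)_+\big\|=O(e^{-L/10}).$$

*Proof.* Let $S_{s,w}$ be a jointly measurable positive set of the signed measure in the statement. Integrating Lemma C.3 over $z$ gives
$$\mathbb E\,Q_{k,\mu}(S)\ge(1-3\delta)\,\mathbb E\int_{|z|\le2\sqrt L}q(z)\,\sigma_{v,z}(S)\,dz-O(e^{-L/3}).\tag{8}$$
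Under $\theta\sim\sigma$, the height $\langle v,\theta\rangle$ has a density $\varphi_v$ satisfying
$$\varphi_v(z)\le\frac{\sqrt n}{\sqrt{2\pi}\,|v|}\exp\Big(-\frac{(n-3)z^2}{2|v|^2}\Big).$$
Given $\mathcal F_0$, we have $v\sim\mathcal N(0,|\bar a|^2I)$. By (4), with probability $1-O(e^{-L})$,
$$\big||v|^2/n-1\big|\le C\sqrt{L/n}+2N^2/K.$$
On this event, (1) gives $\varphi\ge(1-\delta)\varphi_v$ for $|z|\le2\sqrt L$.

Now $\Psi(v)=\int\psi(z)\varphi_v(z)\sigma_{v,z}(S)\,dz$. So by (6) and Lemma C.4, with probability $1-O(e^{-L/3})$ the integral in (8) is at least
$$(1-\delta)\big(\Psi(v)-e^{-L}\big)\ge(1-3\delta)\,\Pi^w_{k,\mu}(S)-2e^{-L}.$$
By (6) and (7), we always have $\Pi^w_{k,\mu}(S)\le e^{L/5}$. The exceptional event therefore costs $O(e^{L/5-L/3})$ in expectation. Substituting in (8) proves the lemma. ∎

### C.4 Generating labeled examples

Write a Gaussian input as $(x_0,\chi\theta)$, with $\chi>0$ and $\theta\in S^{n-1}$. Its label is $\operatorname{sign}(\langle w,\theta\rangle-\tau)$, where $\tau=-x_0\sqrt n/(\beta\chi)$. Since $\mathbb E\chi\le\sqrt n$, the density of $\tau$ is at most $\beta/\sqrt{2\pi}$.

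We decompose the height $\langle w,\theta\rangle$ by revealing it only until its label is clear. Let $Y$ be an independent real Brownian motion, and put $\mu_k=Y_{1-4^{-k}}$. Let $\kappa$ be the first $k\in\{0,\dots,J-1\}$ such that
$$|\mu_k-\tau|\ge2^{-k-1}\sqrt L,$$
and let $\kappa=J$ if there is none. Let $\mathcal Y=\{\operatorname{sign}(\mu_\kappa-\tau)\}$ if $\kappa<J$, and $\mathcal Y=\{-1,1\}$ otherwise. The density bound on $\tau$ gives
$$\Pr[\kappa\ge k]\le2^{-k}\beta\sqrt L\qquad(1\le k\le J).\tag{9}$$

Given $(x_0,\chi,\kappa,\mu_\kappa)$, we have $Y_1\sim\mathcal N(\mu_\kappa,4^{-\kappa})$. Hence $\mathbb E[\pi_{\kappa,\mu_\kappa}\mid x_0,\chi]=1$ almost everywhere. In other words, for $w\neq0$, the measures $\Pi^w_{\kappa,\mu_\kappa}$ average to $\sigma$.

Define a measure on labeled examples by
$$\tilde D_w(A)=\mathbb E\Big[\mathbf 1\{|\mu_\kappa|\le\sqrt L/2\}\sum_{y\in\mathcal Y}\Pi^w_{\kappa,\mu_\kappa}\{\theta:((x_0,\chi\theta),y)\in A\}\Big].$$
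It contains all of $D_{f_w}$ except the parts where $|\mu_\kappa|>\sqrt L/2$ or the true label lies outside $\mathcal Y$. For each $\theta$, the height $\langle w,\theta\rangle$ is standard normal over the choice of $w$. Therefore
$$\mathbb E_w\big\|(D_{f_w}-\tilde D_w)_+\big\|\le\Pr\big[|\mu_\kappa|>\tfrac{\sqrt L}2\big]+\Pr[\operatorname{sign}(Y_1-\tau)\notin\mathcal Y]\le(2J+1)e^{-L/8}.\tag{10}$$

Put $\omega_0=1$ and $\omega_k=1+10\delta_k$ for $k\ge1$, so that $\omega_k(1-6\delta_k)\ge1$. Define a finite measure on tuples $(x_0,\chi,k,\mu,y)$ by
$$\mathcal M(A)=\mathbb E\Big[\omega_\kappa\,\mathbf 1\{|\mu_\kappa|\le\sqrt L/2\}\sum_{y\in\mathcal Y}\mathbf 1\{(x_0,\chi,\kappa,\mu_\kappa,y)\in A\}\Big].$$
Since $\delta_J=1/16$, we have $\omega_\kappa|\mathcal Y|\le1+36\delta_\kappa$ whenever $\kappa\ge1$. By (9), the total mass satisfies
$$\|\mathcal M\|\le1+\sum_{k=1}^J2^{-k}\beta\sqrt L\cdot\frac{36\cdot2^k}N=1+\frac{288J\sqrt L\,\varepsilon}N\le1+\eta$$
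for large $d$. Thus the finer levels are simulated less accurately, but they are proportionally rarer.

**The simulator's step.** It draws $(x_0,\chi,k,\mu,y)$ from $\mathcal M/\|\mathcal M\|$. It then draws $\theta$ uniformly if $k=0$, and as in Lemma C.5 otherwise. It outputs $((x_0,\chi\theta),y)$.

Let $Q$ be the conditional law of this example given $(s,w)$. Level $0$ is simulated exactly, because $\Pi^w_{0,0}=\sigma$. Integrating Lemma C.5 against $\mathcal M$ gives
$$\mathbb E\big\|(\tilde D_w-\|\mathcal M\|\,Q)_+\big\|=O(e^{-L/10}).$$
Together with (10) and $(1-\eta)\|\mathcal M\|\le1$, this yields
$$\mathbb E\big\|((1-\eta)D_{f_w}-Q)_+\big\|=O(e^{-L/10})=O\big((dT)^{-4}\big).\tag{11}$$

### C.5 Proof of Theorem 2

Run the learner on $T$ simulated examples, and let $\hat f$ be its output. Then $(\hat f,Z)$ is independent of $(a,\Gamma)$. Let $(a',\Gamma')$ be an independent copy of $(a,\Gamma)$, and put $w'=(Z+\Gamma')^\top a'$.

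Given $a$ and $a'$, the vectors $w$ and $w'$ are standard Gaussian with correlation $r_*\langle a,a'\rangle$. Moreover, $\mathbb E\langle a,a'\rangle^2\le2/K$. So with probability $1-O(1/K)$,
$$|w|^2/n,\ |w'|^2/n\in[0.9,1.1],\qquad|\langle w,w'\rangle|\le0.1n.$$
In that case, the angle between the normals of $f_w$ and $f_{w'}$ has cosine at most
$$\frac{1+0.1\beta^2}{1+0.9\beta^2}\le1-0.42\beta^2.$$
The angle is therefore at least $0.9\beta$. The two halfspaces disagree with probability at least $0.9\beta/\pi>2\varepsilon$, so $\hat f$ cannot have error at most $\varepsilon$ for both.

Let $p$ be the conditional probability, given $(\hat f,Z)$, that $\hat f$ has error at most $\varepsilon$ for $f_w$. The vectors $w$ and $w'$ are conditionally i.i.d., so $(\mathbb Ep)^2\le\mathbb Ep^2=O(1/K)$.

By (11) and Theorem 1, some malicious adversary of rate $\eta$ holds the success probability, averaged over $w$, to
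$$O(K^{-1/2})+O\big(T(dT)^{-4}\big)\le\frac1{10}.$$
Some fixed $w$ attains at most this average. ∎

## D Matching Algorithm

We prove Theorem 3. Before adding $z$ or $zz^\top$ to a running sum, round it to a grid of mesh $\operatorname{poly}(\eta/d)$, with error at most $\eta$ in norm. Compute scores to within $\eta$. These approximations change each average below by $O(\eta)$.

Every stored number takes $O(\log(d/\eta))$ bits. The state consists of $\hat w$ and one matrix with $\lceil d/q\rceil^2$ entries. This gives the stated memory bound.

Fix a block. For a clean example, let $\mu=\mathbb Ez$, so that $|\mu|\le1$. The matrix $zz^\top$ does not depend on the label, so it has the law of $gg^\top$ for a standard Gaussian $g$. The matrix $W$ is determined by the past, is positive semidefinite, and has trace one. Hence a clean score $z^\top Wz$ has conditional mean $1$, and $\mathbb Ee^{z^\top Wz/4}\le\sqrt2$ by convexity.

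For large $C_0$, a clean example is therefore rejected with conditional probability at most $\eta^2$. By Cauchy–Schwarz, rejection changes its first and second moments in any direction by $O(\eta)$.

Let $\mathcal G$ and $\mathcal B$ be the sets of accepted clean and accepted corrupted examples. Accepted vectors satisfy $|z|^2\le H$, so we may apply Chebyshev's inequality to the martingale differences of each sum below. For polynomially large $T_0$, with probability at least $1-1/(100d)$ we have $|\mathcal B|\le2\eta T_0$ and
$$\Big|\frac1{T_0}\sum_{\mathcal G}z-\mu\Big|\le C\eta,\qquad\frac1{T_0}\sum_{\mathcal G}zz^\top\succeq(1-C\eta)I,\qquad\frac1{T_0}\sum_{\mathcal G}z^\top Wz\le1+C\eta.$$
Every example in $\mathcal B$ has score $O(\gamma)$. Applying (F6) with $B=2H$ gives
$$\frac1{T_0}\sum_{\mathcal G\cup\mathcal B}zz^\top\preceq(1+C\eta\gamma)I.$$
Subtracting the lower bound for $\mathcal G$ leaves $T_0^{-1}\sum_{\mathcal B}zz^\top\preceq C\eta\gamma I$. By Cauchy–Schwarz,
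$$\Big|\frac1{T_0}\sum_{\mathcal B}z\Big|\le\sqrt{2\eta\cdot C\eta\gamma}.$$
So this block of $\hat w$ is within $C\eta\sqrt\gamma$ of $\mu$.

With probability at least $0.99$, this holds for all $q\le d$ blocks. If $w$ is the unit normal of the target and $C_1$ is large, then
$$\big|\hat w-\sqrt{2/\pi}\,w\big|\le C\eta\sqrt{q\gamma}\le\varepsilon/2.$$
The angle between $\hat w$ and $w$ is thus at most $\pi\varepsilon/2$. The error equals this angle divided by $\pi$, so it is at most $\varepsilon$. ∎
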